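\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf Selective reweighting halves the exponent\\ in polynomial basis pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sparse solution of polynomial equations of degree $d$ in $n$ variables can be sought by treating the monomials as unknowns and minimizing a sum of Euclidean norms, one per variable. Lauer and Ohlsson proposed this program together with two rules for reweighting it. We ask whether reweighting changes the order of the number of equations required, and whether the rule matters. For Gaussian coefficients and $d\geq 3$, both answers are positive. Take a solution with $s\leq\sqrt n$ nonzero entries of order one. The iterative rule of Cand\`es, Wakin and Boyd needs order $s\,n^{d-1}$ equations, like the unweighted program: with fewer, it stays among fully dense vectors for any number of iterations. The selective rule needs only $O(s\,n^{(d-1)/2}\sqrt{\log n})$ equations. For somewhat larger $s$ it succeeds with $(1+\delta)K$ equations, where $K$ is the number of monomials in $s$ variables, and in a further range with exactly $K$. All these thresholds come from an explicit formula for the solution of the weighted program in the regime where this program fails.
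\end{abstract}

\section{Introduction}

When a convex relaxation misses the sparse solution of an underdetermined system, a common remedy is to solve it again with weights computed from the first answer \cite{Candes08,Wang10,Le14}. For linear systems with i.i.d.\ Gaussian coefficients, the gains that have been proved are constant factors. In particular, two-step reweighting strictly improves the threshold of $\ell_1$-minimization for suitable distributions of the nonzero entries \cite{Khajehnejad15}, a class that excludes entries of equal magnitude.

Reweighting has a much more visible effect in the experiments of Lauer and Ohlsson \cite{Lauer13} on polynomial systems. Write $N$ equations of degree $d$ in $x\in\R^n$ as $A\phi(x)=z$, where $\phi(x)\in\R^M$ lists the monomials of degrees $1$ to $d$. Let $I_j$ be the group of the $m\asymp n^{d-1}$ monomials that contain $x_j$, and let $W$ be the diagonal matrix of the column norms of $A$. The method of \cite{Lauer13} solves
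\begin{equation}\label{eq:LO}
\min_{\phi\in\R^M}\ \sum_{j=1}^n \mu_j\|(W\phi)_{I_j}\|_2\qquad\mbox{s.t.}\quad A\phi=z ,
\end{equation}
starting from $\mu_j=1$. The \emph{iterative} rule then makes each weight inversely proportional to the current norm of its group, as in \cite{Candes08}. The \emph{selective} rule sets the weight of the largest group to zero, as in \cite{Le14}. In one experiment, either rule raises the success rate from $16\%$ to $100\%$. The two rules behave alike in most tests, but in the largest one ($n=20$, $d=5$) only the selective rule still works. The guarantees in \cite{Lauer13} concern the unweighted program and do not address these effects.

The present paper shows that, for $d\geq3$, the two rules are separated by a power of $n$. Let the solution have $s$ nonzero entries, so that $K=\binom{s+d}{d}-1$ monomials are nonzero, and suppose for this summary that these entries are of order one.
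\begin{itemize}
\item The iterative rule fails when $N\leq c\min\{s,\sqrt n\}\,m$, for any number of iterations and any schedule of its smoothing parameter (Theorem~\ref{thm:trap}). The unweighted program already succeeds when $N\geq Csm$ (Proposition~\ref{prop:plain}).
\item For $s=o(n^{1-1/d})$, the selective rule succeeds with $\max\{(1+\delta)K,\,Cs\sqrt{m\log n}\}$ equations after at most $(1+\delta)s$ selections (Theorem~\ref{thm:sel}). This needs no assumption on the entries. For small $\delta$, neither term can be improved in order (Theorem~\ref{thm:lower}).
\item If $s^{2d-3}\geq Cm\log n$ and $s=o(n^{d/(d+1)})$, the selective rule succeeds with $N=K$ (Theorem~\ref{thm:K}).
\end{itemize}
To our knowledge, this is the first setting with i.i.d.\ Gaussian measurements in which reweighting provably gains a power of the dimension. For comparison, $\ell_1$-minimization over the monomials needs about $2K\log(M/K)$ equations \cite{Donoho09}. It is the better choice for small $s$. Once $s$ exceeds $\sqrt n$ by a logarithmic factor, the selective rule removes the factor $2\log(M/K)$ and reaches the dimension count $K$. No method that treats the nonzero monomials as free unknowns can go below this count. Methods that use the rank-one structure of $\phi(x)$, such as tensor unfoldings \cite{Mu14}, are not subject to it.

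The norm in \eqref{eq:LO} is an overlapping group norm in the sense of \cite{Jenatton11}. For the unweighted program, a lower bound of order $sm$ is essentially contained in \cite{Oymak15}; the new point in Theorem~\ref{thm:trap} is that it survives data-dependent weights. That a failed relaxation can still reveal part of the support is the idea behind \cite{Wang10,Khajehnejad15} and, for disjoint groups, \cite{Flinth16}. For large disjoint groups, message passing is known to approach the dimension count \cite{Donoho13}. In that model the nonzero groups can be full, whereas here only a vanishing fraction of each nonzero group is occupied.

After fixing the setting in Sect.~\ref{sec:setting}, we show in Sect.~\ref{sec:response} that the group norms of a solution of \eqref{eq:LO} are, to first order, proportional to
$$
\mu_j^{-1/(d-1)}\,\exp(\mathrm{const}\cdot X_j/m),
$$
where the score $X_j$ measures the correlation of the $j$th group with a least-squares residual. The small exponent $1/(d-1)$ is due to the overlap of the groups. It makes the iterative rule contract towards uniform weights (Sect.~\ref{sec:iter}). The selective rule uses only the ordering of the norms, so it can exploit the second factor even when this factor is very close to one (Sect.~\ref{sec:sel}). It thus imitates group thresholding and block matching pursuit \cite{Bajwa12,Eldar09}, and the transition near $s=\sqrt n$ parallels the detection of planted cliques by vertex degrees \cite{Kucera95}. The proofs borrow the quadratic reformulation of group norms \cite{Bach12} and the idea of letting a greedy method make some wrong selections \cite{Zhang11}.

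\section{Polynomial basis pursuit with reweighting}
\label{sec:setting}

\subsection{Setting}

For a monomial $\alpha$, let $V(\alpha)$ be the set of its variables and $A_\alpha$ the corresponding column of $A$. For a set $U$ of variables, let $\M_U=\{\alpha: V(\alpha)\subseteq U\}$. Its size is $K_{|U|}$, where $K_t=\prod_{i=1}^d(1+t/i)-1$ is a polynomial in $t$ with nonnegative coefficients and no constant term. Note that $M\asymp nm\asymp n^d$.

Let $z=A\phi_0$, $S=\{j:(\phi_0)_{I_j}\neq0\}$, $s=|S|$ and $K=K_s\asymp s^d$. If $\phi_0=\phi(x_0)$, then $S$ is the support of $x_0$. The results do not require $\phi_0$ to be of this form. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The degree $d\geq3$ is fixed and $n\to\infty$. The entries of $A$ are independent standard Gaussian variables, $\phi_0\neq0$ is deterministic, $N\geq n$ and $s=o(n^{d/(d+1)})$.
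\end{assumption}

\begin{definition}
The vector $\phi_0$ is \emph{balanced} if the magnitudes of its entries on $\M_S$ are all within a fixed factor $R$ of each other.
\end{definition}

The vector $\phi(x_0)$ is balanced when the nonzero entries of $x_0$ are bounded away from $0$ and $\infty$ in magnitude. The experiments of \cite{Lauer13} quoted above use Gaussian coefficients, $N\geq n$ and nonzero entries equal to $1$.

\subsection{The two rules}

Put $a_\alpha=\sqrt N A_\alpha/\|A_\alpha\|$, $u=W\phi/\sqrt N$ and $u_0=W\phi_0/\sqrt N$. The $a_\alpha$ are independent and uniform on the sphere of radius $\sqrt N$, and \eqref{eq:LO} becomes
\begin{equation}\label{eq:P}
\min_{u\in\R^M}\ \sum_{j=1}^n\mu_j\|u_{I_j}\|\qquad\mbox{s.t.}\quad\sum_\alpha u_\alpha a_\alpha=z .
\end{equation}
In \cite{Lauer13}, the reweighted programs also constrain the monomials with only even exponents to be nonnegative. We analyze \eqref{eq:P} without this refinement, and show in Appendix~\ref{app:sign} that it does not rescue the iterative rule.

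\paragraph{Iterative rule with exponent $\gamma\geq0$.} Start from $\mu_j=1$. Repeatedly solve \eqref{eq:P} and set $\mu_j=(\|u_{I_j}\|+\epsilon)^{-\gamma}$. The parameter $\epsilon>0$ may depend on the iteration and on the data. The rule of \cite{Candes08,Lauer13} is $\gamma=1$.

\paragraph{Selective rule.} Start from $T=\emptyset$.
\begin{enumerate}
\item Solve \eqref{eq:P} with $\mu_j=0$ for $j\in T$ and $\mu_j=1$ otherwise. Stop if the optimal value is zero.
\item Add to $T$ a variable that maximizes $\|u_{I_j}\|$ over $j\notin T$, and return to Step 1.
\end{enumerate}
The rule \emph{recovers} $\phi_0$ if $u_0$ is the unique solution of the last program. A selection is \emph{wrong} if it lies outside $S$. Almost surely, any $N$ columns are linearly independent, and $z$ is outside the span of the columns in $\M_T$ whenever $S\not\subseteq T$ and $K_{|T|}<N$. Hence the rule does not stop at such a set $T$. It stops when $S\subseteq T$, and it recovers $\phi_0$ if and only if the final set satisfies
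\begin{equation}\label{eq:final}
S\subseteq T\quad\mbox{and}\quad K_{|T|}\leq N .
\end{equation}
All results below hold whichever minimizers and maximizers the rules choose.

\subsection{Conventions}

Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $d$ and on the parameters $R,\gamma,\delta$ where these appear. ``With high probability'' (w.h.p.) means with probability tending to one. Norms are Euclidean or spectral, and $\osc v=\max_jv_j-\min_jv_j$.

We use the following standard facts \cite[Chapters 2--4]{Vershynin18}. If $\zeta_\alpha$ are independent centered variables with subexponential norms $O(|c_\alpha|)$ and $t\geq1$, then Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\sum_\alpha\zeta_\alpha\Big|\lesssim\|c\|\sqrt t+\|c\|_\infty t .
\end{equation}
For fixed $v,v'$, the centered variable $\ip{a_\alpha}{v}\ip{a_\alpha}{v'}-\ip{v}{v'}$ has subexponential norm $O(\|v\|\|v'\|)$. By a net argument on the sphere, if $c$ is deterministic with at most $p$ nonzero entries, all $O(1)$, then with the same probability
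\begin{equation}\label{eq:cov}
\Big\|\sum_\alpha c_\alpha(a_\alpha a_\alpha^T-I)\Big\|\lesssim\sqrt{p(N+t)}+N+t .
\end{equation}

\section{Solutions of the weighted program}
\label{sec:response}

In this section we assume $N\leq\min\{s,\sqrt n\}\,m$. Define
$$
\Delta=\frac{N+K}{s}+\sqrt{m\log n},\qquad \eta=\sqrt{\frac{n\log n}{m}} .
$$
Since $m\gtrsim n^2$, Assumption~\ref{ass} gives the relations
$$
n+s^{d-1}\lesssim\Delta\lesssim m,\quad \eta\to0,\quad s\log^2n=o(n),\quad sK=o(M),\quad K=o(\min\{s,\sqrt n\}\,m),
$$
which are used freely. Terms written $o(\Delta)$ are bounded by deterministic sequences, uniformly over all sets, indexes and weights.

\subsection{Scores}

Call a set $T$ of variables \emph{admissible} if $|T|\leq2s$, $S\not\subseteq T$ and $K_{|T|}<N$. For such a set, let $H_T$ be the orthogonal complement of the columns in $\M_T$. Its dimension is $N_T=N-K_{|T|}$. Let $r=r_T$ be the projection of $z$ onto $H_T$, normalized to unit length. With $k_\alpha=|V(\alpha)\setminus T|$, the \emph{score} of $j\notin T$ is
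$$
X_j=\sum_{\alpha\in I_j}k_\alpha^{-2}\big(\ip{a_\alpha}{r}^2-1\big)=Y_j+Z_j .
$$
Here $Y_j$ collects the terms with $\alpha\in\M_U$, where $U=S\cup T$, and $Z_j$ collects the others. The vector $r$ depends only on the columns in $\M_U$, so $Z_j$ is pure noise. For $j\notin U$ we have $X_j=Z_j$. We write $X^*=\max_{j\notin T}X_j$, and display the dependence on $T$ when needed.

Let $f$ be the restriction of $\phi_0$ to the monomials outside $\M_T$, normalized to unit length. The signal is measured by the deterministic quantities
$$
\sigma_j=N_T\|f_{I_j}\|^2\quad(j\notin T),\qquad\sigma=\max_j\sigma_j,\qquad\pi_j=\sigma_j\Big/\sum_i\sigma_i .
$$
The $\sigma_j$ vanish outside $S$ and satisfy $\sigma\leq N_T\leq\sum_j\sigma_j$. If $\phi_0$ is balanced, then
\begin{equation}\label{eq:bal}
\sigma_j\asymp\frac{N_T\,s^{d-1}}{K-K_{|S\cap T|}}\qquad(j\in S\setminus T).
\end{equation}

\begin{lemma}\label{lem:scores}
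W.h.p., the following hold for all admissible $T$ and all $j\notin T$.
\begin{enumerate}
\item[(i)] $|Z_j|\lesssim\sqrt{ms\log n}$ and $|\sum_i\pi_iZ_i|\lesssim\|\pi\|\sqrt{ms\log n}$.
\item[(ii)] For every $U'\supseteq U$ with $|U'|\leq3s$, the terms of $Z_j$ with $\alpha\in\M_{U'}$ sum to $o(\Delta)$.
\item[(iii)] $\sigma_j/(2d^2)-o(\Delta)\leq Y_j\leq2\sigma_j+o(\Delta)$ and $\sum_{\alpha\in I_j\cap\M_U}\ip{a_\alpha}{r}^2\lesssim\sigma_j+s^{d-1}+s\log n$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:scores}. Errors will be expressed through
$$
E=\frac{N^2}{M}+\theta_n\Delta,\qquad\xi=\xi(T)=\frac{\sigma+s^{d-1}+\sqrt{ms\log n}+E}{m},
$$
where $\theta_n\to0$ slowly enough that $\theta_n\Delta$ dominates the $o(\Delta)$ terms in Appendices~\ref{app:scores} and~\ref{app:exp}. Thus
\begin{equation}\label{eq:xi}
|X_j|\lesssim m\xi,\qquad\xi=\frac{\sigma}{m}+\frac{N^2}{mM}+o(1).
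\end{equation}

\subsection{Optimality conditions}

Fix an admissible $T$. For $\tau=(\tau_j)_{j\notin T}$ and $\alpha\notin\M_T$, set
$$
D_\alpha=\Big(\sum_{i\in V(\alpha)\setminus T}e^{-\tau_i}\Big)^{-1},\qquad p_{j\alpha}=e^{-\tau_j}D_\alpha,\qquad B=\sum_{\alpha\notin\M_T}D_\alpha a_\alpha a_\alpha^T .
$$
The matrix $B$ is almost surely positive definite. Let $\lambda(\tau)$ minimize $\lambda^TB\lambda$ over $\{\lambda\in H_T:\ip{\lambda}{r}=1\}$, and put
$$
Q_j(\tau)=\sum_{\alpha\in I_j}p_{j\alpha}^2\ip{a_\alpha}{\lambda(\tau)}^2 .
$$
Below, $\propto$ denotes equality for all $j\notin T$ up to a positive factor independent of $j$.

\begin{lemma}\label{lem:kkt}
Let $\mu$ be zero on $T$ and positive elsewhere. Problem \eqref{eq:P} has a solution with $\|u_{I_j}\|\propto\mu_je^{\tau_j}$ if and only if $Q_j(\tau)\propto\mu_j^2$.
\end{lemma}
\begin{proof}
At a point with $\|u_{I_j}\|\propto\mu_je^{\tau_j}$, the objective is differentiable. Its partial derivatives are zero on $\M_T$, and equal $u_\alpha/D_\alpha$ elsewhere up to a common positive factor. A feasible point of this kind is therefore optimal if and only if $u_\alpha=D_\alpha\ip{a_\alpha}{\lambda}$ off $\M_T$ for some $\lambda\in H_T$. These coordinates extend to a feasible point if and only if $B\lambda$ and $z$ have the same projection onto $H_T$. This determines $\lambda$ as a positive multiple of $\lambda(\tau)$. The resulting point satisfies $\|u_{I_j}\|^2\propto e^{2\tau_j}Q_j(\tau)$, which gives both implications.
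\end{proof}

For distinct $i,j\notin T$, define
$$
q=\sum_{\alpha\in I_j}k_\alpha^{-2},\qquad\chi=\frac{n-|T|}{q}\sum_{\alpha\in I_i\cap I_j}k_\alpha^{-3}.
$$
By symmetry these do not depend on $i,j$. The sums are asymptotic to $d^{-2}n^{d-1}/(d-1)!$ and $d^{-3}n^{d-2}/(d-2)!$. Hence $q\asymp m$ and $\chi\to(d-1)/d$, uniformly in $T$. The next lemma is proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
W.h.p., for all admissible $T$, all $j\notin T$ and all $\tau$ with $\sum_i\tau_i=0$ and $\rho=\osc\tau\leq1$,
$$
\frac{Q_j(\tau)}{q\|\lambda(\tau)\|^2}=1-2\chi\tau_j+\frac{X_j}{q}+O\Big(\rho^2+\rho(\xi+\eta)+\frac Em\Big).
$$
\end{lemma}

\subsection{The response formula}

The following result is uniform in the weights, so it applies to weights computed from the data.

\begin{proposition}\label{prop:resp}
There is $c_0>0$ such that the following holds w.h.p. Let $T$ be admissible, let $\mu$ be zero on $T$ and positive elsewhere, and suppose that $\omega=\osc(\log\mu_j)_{j\notin T}+\xi\leq c_0$. Then every solution $u$ of \eqref{eq:P} satisfies, for all $j\notin T$, $u_{I_j}\neq0$ and
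\begin{equation}\label{eq:resp}
\log\|u_{I_j}\|=b-\Big(\frac1\chi-1\Big)\log\mu_j+\frac{X_j}{2\chi q}+O\Big(\omega^2+\omega\eta+\frac Em\Big),
\end{equation}
where $b$ does not depend on $j$. Moreover, $1/\chi-1\to1/(d-1)$.
\end{proposition}
\begin{proof}
Let $\Pi$ subtract the mean from a vector indexed by $j\notin T$. For a small constant $\rho_0$, let $\mathcal B=\{\tau:\sum_j\tau_j=0,\ \osc\tau\leq\rho_0\}$. If $\rho_0$ and $c_0$ are small, Lemma~\ref{lem:exp} and \eqref{eq:xi} show that the $Q_j$ are positive on $\mathcal B$. Define there the continuous map
$$
\Phi(\tau)=\tau+\frac1\chi\Pi\Big(\frac12\log Q(\tau)-\log\mu\Big).
$$
Its fixed points are the points at which $Q_j(\tau)\propto\mu_j^2$. Taking logarithms in Lemma~\ref{lem:exp} gives, coordinatewise,
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\frac1\chi\Pi\Big(\frac{X}{2q}-\log\mu\Big)+O\Big(\rho^2+\xi^2+\rho\eta+\frac Em\Big).
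\end{equation}
Hence $\osc\Phi(\tau)\leq C(\omega+\rho^2+\rho\eta)\leq C\omega+\rho/2$ for small $\rho_0$ and large $n$. Choose $c_0\leq\rho_0/(4C)$. Then $\Phi$ maps $\mathcal B$ into itself and has a fixed point by Brouwer's theorem. Every fixed point in $\mathcal B$ satisfies $\rho\leq2C\omega\leq\rho_0/2$.

Consider the solutions $u$ of \eqref{eq:P} whose groups outside $T$ are all nonzero and for which $\tau=\Pi(\log(\|u_{I_j}\|/\mu_j))_j$ lies in $\mathcal B$. By Lemma~\ref{lem:kkt}, such solutions exist and their $\tau$ is a fixed point. They form a closed set, because the optimal value is positive and so their group norms are bounded below. They also form a relatively open subset of the solution set, because $\rho\leq\rho_0/2$. The solution set is convex, hence connected, so every solution is of this kind. Formula \eqref{eq:resp} now follows from $\tau=\Phi(\tau)$, \eqref{eq:Phi} and $\rho\lesssim\omega$.
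\end{proof}

\section{Iterative reweighting}
\label{sec:iter}

By \eqref{eq:resp}, one round of the iterative rule multiplies a small imbalance of the log-weights by about $\gamma/(d-1)$. For $\gamma=1$ and $d\geq3$ this factor is at most $1/2$.

\begin{theorem}\label{thm:trap}
Let $0\leq\gamma<d-1$. There is $c>0$ with the following property. Suppose that $N\leq cm$, or that $\phi_0$ is balanced and $N\leq c\min\{s,\sqrt n\}\,m$. Then w.h.p.\ all iterates of the iterative rule, for all choices of $\epsilon$, satisfy
$$
0<\max_{1\leq j\leq n}\|u_{I_j}\|\leq2\min_{1\leq j\leq n}\|u_{I_j}\| .
$$
In particular, no group ever vanishes and no iterate equals $u_0$.
\end{theorem}
\begin{proof}
Take $T=\emptyset$. We have $\sigma\leq N$ in the first case, and $\sigma\lesssim N/s$ in the second by \eqref{eq:bal}. In both cases \eqref{eq:xi} gives $\xi\lesssim c+o(1)$. Let $h=\osc\log\mu$. As long as $h+\xi\leq c_0$, Proposition~\ref{prop:resp} gives
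\begin{equation}\label{eq:osc}
\osc(\log\|u_{I_j}\|)_j\leq(1/\chi-1)h+C(h^2+\xi+\eta).
\end{equation}
Adding $\epsilon$ to all the norms can only decrease the left side. Fix $\vartheta$ with $\gamma/(d-1)<\vartheta<1$. For large $n$, the next value of $h$ is at most $\vartheta h+C\gamma(h^2+\xi+\eta)$.

Choose a small $h_0\leq c_0/2$ with $C\gamma h_0\leq(1-\vartheta)/2$. Then choose $c$ so that, for large $n$, $\xi+\eta\leq h_0$ and $C\gamma(\xi+\eta)\leq(1-\vartheta)h_0/2$. The bound $h\leq h_0$ holds initially and is preserved by every iteration. If $h_0$ is small enough, the right side of \eqref{eq:osc} is at most $\log2$.
\end{proof}

For balanced vectors and $s\leq\sqrt n$, the order $sm$ is exact. This follows from the standard argument of \cite{Candes06}, which we include to account for the overlaps.

\begin{proposition}\label{prop:plain}
If $N\geq Csm$, then w.h.p.\ $u_0$ is the unique solution of the unweighted program and of all later programs of the iterative rule.
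\end{proposition}
\begin{proof}
By \eqref{eq:cov} and a union bound, w.h.p.\ $\frac12\|v\|\leq N^{-1/2}\|\sum_\alpha v_\alpha a_\alpha\|\leq\frac32\|v\|$ for all $v$ supported on a union of at most $(16d+1)s$ groups. Let $v\neq0$ satisfy $\sum_\alpha v_\alpha a_\alpha=0$. Put $J_0=S$, sort the other variables by decreasing $\|v_{I_j}\|$, and cut them into blocks $J_1,J_2,\dots$ of size $16ds$. Let $v^{i}$ be the restriction of $v$ to the monomials with a variable in $J_i$ and none in an earlier block. For $i\geq1$ we have $\|v^{i+1}\|\leq(16ds)^{-1/2}\sum_{j\in J_i}\|v_{I_j}\|$. Each monomial is in at most $d$ groups, so
$$
\sum_{j\in S}\|v_{I_j}\|\leq\sqrt{ds}\,\|v^0+v^1\|\leq3\sqrt{ds}\sum_{i\geq2}\|v^i\|\leq\frac34\sum_{j\notin S}\|v_{I_j}\| .
$$
By the triangle inequality, $u_0$ is the unique solution for all positive weights with $\max_{j\in S}\mu_j\leq\min_{j\notin S}\mu_j$. These include the initial weights and those computed from $u_0$.
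\end{proof}

\section{Selective $\ell_1/\ell_2$-minimization}
\label{sec:sel}

All the theorems of this section concern values of $N$ for which, for large $n$,
\begin{equation}\label{eq:range}
N\leq\min\{s,\sqrt n\}\,m\quad\mbox{and}\quad sN=o(M).
\end{equation}
Then Sect.~\ref{sec:response} applies and $E=o(\Delta)$. We first show that the rule selects a variable with a high score.

\begin{lemma}\label{lem:pick}
Assume \eqref{eq:range}. There is $c_1>0$ such that w.h.p., for every admissible $T$ with $\sigma\leq c_1m$ and $X^*\geq0$, any variable $k$ selected at $T$ satisfies $X_k\geq X^*/2-o(\Delta)$.
\end{lemma}
\begin{proof}
We have $\xi\leq c_1+o(1)$, so Proposition~\ref{prop:resp} applies with $\omega=\xi$. It gives
$$
X^*-X_k\lesssim m\xi^2+m\xi\eta+E .
$$
Let $\Delta'=s^{d-1}+\sqrt{ms\log n}+E$. Lemma~\ref{lem:scores}, applied to a variable with $\sigma_j=\sigma$, yields $\sigma\lesssim X^*+\Delta'$. Hence $m\xi\lesssim X^*+\Delta'$ and
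$$
X^*-X_k\leq CX^*\Big(\frac{X^*}{m}+\eta\Big)+C\Big(\frac{\Delta'^2}{m}+\Delta'\eta+E\Big).
$$
Since $X^*\lesssim m\xi$, the first term is at most $X^*/2$ for small $c_1$. The second is $o(s^{d-1})+O(\sqrt{sn}\log n+E)=o(\Delta)$.
\end{proof}

\subsection{Exact recovery}

\begin{theorem}\label{thm:sel}
For every $\delta\in(0,1]$ there are $C,c>0$ such that, if
$$
\max\big\{(1+\delta)K,\ Cs\sqrt{m\log n}\big\}\leq N\leq cm ,
$$
then w.h.p.\ the selective rule recovers $\phi_0$ after at most $(1+\delta)s$ selections.
\end{theorem}

This range is nonempty when $s=o(n^{1-1/d})$. For small $c$, the iterative rule fails on all of it by Theorem~\ref{thm:trap}. If more than $cm$ equations are available, the surplus can be discarded.

The difficulty is that the residual depends on earlier selections. The uniform noise bound $\sqrt{ms\log n}$ is too large by a factor $\sqrt s$. We recover this factor by averaging, first over the remaining variables of $S$ and then over the wrong selections.

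\begin{proof}
Note that $\Delta\leq3N/s$ if $C\geq1$. Define $\beta\in(0,\delta)$ by $(1+\beta)^d=1+\delta/2$, and let $w=\lceil\beta s\rceil$. A set $T$ with fewer than $w$ elements outside $S$ satisfies
$$
|T|\leq(1+\beta)s,\qquad K_{|T|}\leq(1+\delta/2)K,\qquad N-K_{|T|}\geq\delta N/4 .
$$
By \eqref{eq:final}, it suffices to show that the rule cannot make $w$ wrong selections.

\emph{Step 1: a wrong selection has large noise.} Let $T$ be such a set, with $S\not\subseteq T$. It is admissible, and $\sigma\leq N\leq c_1m$ if $c\leq c_1$. We have $\sigma_j\geq N_T\pi_j$ and $\|\pi\|\geq s^{-1/2}$. Lemma~\ref{lem:scores} therefore gives
$$
X^*\geq\sum_j\pi_jX_j\geq\|\pi\|^2\Big(\frac{N_T}{2d^2}-O\big(s\sqrt{m\log n}\big)\Big)-o(\Delta)\geq\frac{\delta N}{16d^2s}-o(\Delta)
$$
when $C$ is large. By Lemma~\ref{lem:pick}, a wrong variable $k$ selected at $T$ satisfies
\begin{equation}\label{eq:wrong}
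Z_k(T)=X_k(T)\geq\frac{\delta N}{40d^2s}.
\end{equation}

\emph{Step 2: this cannot happen $w$ times.} Fix a deterministic sequence $j_1,\dots,j_\ell$ of distinct variables, with $\ell\leq2s$, such that the sets $T_i=\{j_1,\dots,j_{i-1}\}$, $i\leq\ell$, are admissible and $L=\{i:j_i\notin S\}$ has $w$ elements. Let $U'=S\cup\{j_1,\dots,j_\ell\}$ and condition on the columns in $\M_{U'}$. This fixes all the residuals $r_{T_i}$.

In $\sum_{i\in L}Z_{j_i}(T_i)$, group the terms with $\alpha\notin\M_{U'}$ by monomial. At most $wm$ monomials occur, each in at most $d$ terms. Their contributions are independent and centered, with subexponential norms $O(1)$. There are at most $n^{2s+1}$ sequences, so we can apply \eqref{eq:bern} to all of them with $t=O(s\log n)$. The terms with $\alpha\in\M_{U'}$ are covered by Lemma~\ref{lem:scores}(ii). Thus w.h.p., for all these sequences,
$$
\frac1w\sum_{i\in L}Z_{j_i}(T_i)\lesssim\frac{\sqrt{wms\log n}+s\log n}{w}+o(\Delta)\lesssim\sqrt{\frac{m\log n}{\beta}}+o(\Delta).
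$$
A run of the rule up to its $w$th wrong selection would be one of these sequences. For large $C$, this contradicts \eqref{eq:wrong}.
\end{proof}

For larger balanced supports, the signal exceeds even the uniform noise bound, and no spare equation is needed.

\begin{theorem}\label{thm:K}
Let $\phi_0$ be balanced. There are $C,c>0$ such that, if $s^{2d-3}\geq Cm\log n$ and $K\leq N\leq K+cm$, then w.h.p.\ the selective rule recovers $\phi_0$ after exactly $s$ selections.
\end{theorem}

The condition on $s$ is compatible with Assumption~\ref{ass} for every $d\geq3$, since $\frac{d-1}{2d-3}<\frac{d}{d+1}$.

\begin{proof}
Every $T\subsetneq S$ is admissible. We have $N_T=(K-K_{|T|})+(N-K)$ and $s^{d-1}\lesssim K-K_{|T|}\leq K$. Hence \eqref{eq:bal} gives
$$
N/s\lesssim\sigma\lesssim s^{d-1}+N-K ,
$$
and $\sigma\leq c_1m$ for small $c$. Moreover, $N/s\gtrsim s^{d-1}\geq\sqrt{Cms\log n}$, so $\Delta\lesssim N/s$. For large $C$, Lemma~\ref{lem:scores} gives $X^*\geq\sigma/(4d^2)$, and also $X_j<\sigma/(10d^2)$ for all $j\notin S$. By Lemma~\ref{lem:pick}, the variable selected at $T$ lies in $S$. The rule thus reaches $T=S$, where \eqref{eq:final} holds.
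\end{proof}

\subsection{Lower bounds}

We now show that both terms in Theorem~\ref{thm:sel} are needed. This requires the following lemma.

\begin{lemma}\label{lem:anti}
Let $\phi_0$ be balanced, let $K\leq N\leq s\sqrt{m\log n}$, and fix $\kappa\in(0,1/2]$. Every $T$ with $|T|<\kappa s$ is admissible, and w.h.p.\ all these sets satisfy
$$
X^*(T)\geq c_2\sqrt{m\log n}\qquad\mbox{and}\qquad\|r_T-r_\emptyset\|^2\leq C_2\kappa ,
$$
where $c_2,C_2>0$ do not depend on $\kappa$.
\end{lemma}
\begin{proof}
Admissibility follows from $K_{|T|}\leq\kappa K$. The hypothesis gives $s\lesssim\sqrt n\log n$, which also implies \eqref{eq:range}. It suffices to treat a fixed $T$ with failure probability $O(e^{-t})$, where $t=2s\log n$.

Condition on the columns in $\M_U$, and split the variables outside $U$ into sets $J,J'$ of size at least $n/3$. For $j\in J$, let $Z_j'$ be the part of $Z_j$ coming from products of $x_j$ with $d-1$ distinct variables of $J'$. The $Z'_j$ are independent. Each is a sum of order $m$ i.i.d.\ centered terms, with variance bounded below and third absolute moment bounded above. The Berry--Esseen theorem, whose error is $O(m^{-1/2})=O(1/n)$, gives
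$$
\mathbb P\big(Z_j'\geq2c_2\sqrt{m\log n}\big)\geq n^{-0.1}
$$
for small $c_2$. By Chernoff's bound, the set $J^*$ of indexes reaching this level has size at least $n^{0.9}/6$, except with probability $\exp(-\Omega(n^{0.9}))$. The differences $Z_j-Z_j'$, $j\in J$, involve none of the columns that determine $J^*$. By \eqref{eq:bern}, their average over $J^*$ is $O(\sqrt{mt/|J^*|}+t/|J^*|)=o(\sqrt m)$. This proves the first bound.

For the second, write $z=z_1+z_2$, where $z_1$ is the contribution of the monomials in $\M_T$. Let $P$ project onto $H_T^\perp$, so that $Pz=z_1+Pz_2$ with $z_2$ independent of $P$. Since $t=o(N)$, chi-square bounds and balance give
$$
\|z\|^2\gtrsim N\|\phi_0\|^2,\qquad\|z_1\|^2\lesssim\kappa N\|\phi_0\|^2,\qquad\|Pz_2\|^2\lesssim(\kappa K+t)\|\phi_0\|^2 .
$$
The claim follows from $\|r_T-r_\emptyset\|^2\leq2\|Pz\|^2/\|z\|^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
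If $N<K$, then almost surely the selective rule does not recover $\phi_0$. For balanced $\phi_0$, there are $c,\delta_0>0$ such that, if $K\leq N\leq cs\sqrt{m\log n}$, then w.h.p.\ the rule makes more than $\delta_0s$ wrong selections. In particular, it does not recover $\phi_0$ within $(1+\delta_0)s$ selections.
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:final}. For the second, note that $\Delta\asymp\sqrt{m\log n}$. Let $\ell=\lceil\kappa s\rceil$, with $\kappa\leq1/2$ to be chosen. The rule makes at least $\ell$ selections $j_1,\dots,j_\ell$. Put $T_i=\{j_1,\dots,j_{i-1}\}$ and $L=\{i\leq\ell:j_i\in S\}$. By \eqref{eq:bal}, $\sigma(T_i)\lesssim c\sqrt{m\log n}$. For small $c$, Lemmas~\ref{lem:scores}(iii), \ref{lem:pick} and~\ref{lem:anti} give
\begin{equation}\label{eq:lucky}
Z_{j_i}(T_i)\geq\frac{c_2}{4}\sqrt{m\log n}\qquad(i\in L).
\end{equation}

We bound the sum of these terms from above. Since $\mathbb E|Z_j(\emptyset)|\lesssim\sqrt m$, Markov's inequality gives $\sum_{j\in S}|Z_j(\emptyset)|=o(\ell\sqrt{m\log n})$ w.h.p. To control $\sum_{i\in L}(Z_{j_i}(T_i)-Z_{j_i}(\emptyset))$, fix a deterministic sequence $j_1,\dots,j_\ell$. Condition on the columns in $\M_{U'}$, where $U'=S\cup\{j_1,\dots,j_\ell\}$. These columns determine the residuals, and by Lemma~\ref{lem:anti} we need only consider the case where $\|r_{T_i}-r_\emptyset\|^2\leq C_2\kappa$ for all $i$.

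A monomial $\alpha\notin\M_{U'}$ that contains $j_i$ with $i\in L$, and no other variable of the sequence, contributes
$$
|V(\alpha)|^{-2}\ip{a_\alpha}{r_{T_i}-r_\emptyset}\ip{a_\alpha}{r_{T_i}+r_\emptyset}.
$$
This is centered, with subexponential norm $O(\sqrt\kappa)$, and there are at most $\ell m$ such monomials. The $O(\ell^2m/n)$ monomials outside $\M_{U'}$ that contain several variables of the sequence give centered contributions of norm $O(1)$. Apply \eqref{eq:bern} with $t=2\ell\log n$ to all of the at most $n^\ell$ sequences, and use Lemma~\ref{lem:scores}(ii) for $\alpha\in\M_{U'}$. We obtain, w.h.p.,
$$
\sum_{i\in L}Z_{j_i}(T_i)\leq\big(C_3\sqrt\kappa+o(1)\big)\,\ell\sqrt{m\log n},
$$
with $C_3$ independent of $\kappa$. For small $\kappa$, comparison with \eqref{eq:lucky} gives $|L|\leq\ell/2$. So at least $\kappa s/2$ selections are wrong, and we take $\delta_0=\kappa/3$.
\end{proof}

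\section{Conclusions}

For Gaussian polynomial systems of degree at least three, the two reweighting rules of \cite{Lauer13} need numbers of equations of different orders. For balanced solutions with $s\leq\sqrt n$, the iterative rule gains at most a constant factor over the unweighted program. The selective rule replaces the group size $m$ by $\sqrt{m\log n}$, and for larger supports it reaches the dimension count $K$. These results are asymptotic and do not predict success rates at the small sizes tested in \cite{Lauer13}.

Several questions remain open. Theorem~\ref{thm:lower} does not exclude recovery after many wrong selections. The selective rule was analyzed without sign constraints and under an upper bound on $N$ that keeps the intermediate solutions dense. Finally, the contraction behind Theorem~\ref{thm:trap} disappears at $\gamma=d-1$. The usual iterative rule is thus critical for quadratic systems, which are not covered here, and exponents $\gamma>d-1$ might repair it in higher degree.

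\appendix

\section{Proof of Lemma~\ref{lem:scores}}
\label{app:scores}

Let $t=Cs\log n$, with $C$ large enough for a union bound over $T$, $U'$ and $j$. Then $t\lesssim m$ and $\sqrt{s^{d-1}t}+t=o(\Delta)$.

For (i) and (ii), condition on the columns in $\M_U$ and apply \eqref{eq:bern}. The sum $Z_j$ has at most $m$ terms, and the sum in (ii) has $O(s^{d-1})$ terms. In $\sum_i\pi_iZ_i$, the coefficient $c_\alpha$ of a monomial is at most $\sum_{i\in V(\alpha)\setminus T}\pi_i$. Hence $\|c\|^2\leq dm\|\pi\|^2$ and $\|c\|_\infty\leq d\|\pi\|$.

For (iii), condition on the columns in $\M_T$. The projections onto $H_T$ of the columns $A_\alpha$, $\alpha\in\M_U\setminus\M_T$, form a standard Gaussian matrix $\Gamma$ with $N_T$ rows, and $r=\Gamma f/\|\Gamma f\|$. The matrix $\Gamma(I-ff^T)$ is independent of $\Gamma f$. Therefore the vector $h=(\ip{A_\alpha}{r})_\alpha=\Gamma^Tr$ has the law of
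$$
\big(\|\Gamma f\|-\ip{g}{f}\big)f+g ,
$$
where $g$ is an independent standard Gaussian vector. Except with probability $O(e^{-t})$, the coefficient of $f$ is $\sqrt{N_T}+O(\sqrt t)$ and, with sums over $I_j\cap\M_U$,
$$
\sum k_\alpha^{-2}f_\alpha g_\alpha=O\big(\|f_{I_j}\|\sqrt t\big),\qquad\sum k_\alpha^{-2}(g_\alpha^2-1)=O\big(\sqrt{s^{d-1}t}+t\big).
$$
Expanding the squares gives
$$
\sum k_\alpha^{-2}(h_\alpha^2-1)=N_T\sum k_\alpha^{-2}f_\alpha^2+O\big(\sqrt{\sigma_jt}+\sqrt{s^{d-1}t}+t\big).
$$
The main term lies between $\sigma_j/d^2$ and $\sigma_j$, and the error is at most $\sigma_j/(4d^2)+o(\Delta)$. The same identity gives $\sum h_\alpha^2\lesssim\sigma_j+s^{d-1}+t$. Finally, $N\geq n$ implies that w.h.p.\ $\|A_\alpha\|^2=(1+o(1))N$ for all $\alpha$. Replacing $h_\alpha^2$ by $\ip{a_\alpha}{r}^2$ thus changes these sums by $o(\sigma_j+\Delta)$. \qed

\section{Proof of Lemma~\ref{lem:exp}}
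\label{app:exp}

Let $\bar N=N+K+n\log n=o(M)$ and $\Lambda=\sqrt{m\bar N}+\bar N$. Let $P$ project onto $H_T\cap r^\perp$. Write
$$
G_j(\tau)=\sum_{\alpha\in I_j}p_{j\alpha}^2(a_\alpha a_\alpha^T-I),\qquad B=\bar DI+B'+B'',\qquad\bar D=\sum_{\alpha\notin\M_T}D_\alpha\asymp M .
$$
Here $B'$ is the sum of $D_\alpha(a_\alpha a_\alpha^T-I)$ over the $O(m+K)$ monomials of $(I_j\cup\M_U)\setminus\M_T$, and $B''$ is the same sum over the monomials outside $I_j\cup\M_U$. Note that $X_j=r^TG_j(0)r$.

\paragraph{Uniform estimates.} We claim that w.h.p., for all $T$, $j$ and $\tau$ in the lemma,
\begin{align}
\|G_j\|+\|B'\|\lesssim\Lambda,\qquad\|B'+B''\|&\lesssim\sqrt{M\bar N},\label{eq:u1}\\
|r^TG_jPB''r|&\lesssim\Lambda\sqrt{Mn\log n},\label{eq:u2}\\
|r^TG_j(\tau)r-X_j|&\lesssim\rho m(\eta+\xi)+1 .\label{eq:u3}
\end{align}
First fix $T,j,\tau$ and let $t=Cn\log n$. Estimate \eqref{eq:u1} is \eqref{eq:cov}. The matrix $B''$ is independent of the pair $(PG_jr,r)$, so \eqref{eq:u2} follows from \eqref{eq:bern} and \eqref{eq:u1}. In \eqref{eq:u3}, the coefficients $p_{j\alpha}^2-k_\alpha^{-2}$ are $O(\rho)$. The monomials outside $\M_U$ contribute $O(\rho\sqrt{mt})=O(\rho m\eta)$ by \eqref{eq:bern}. On the event of Lemma~\ref{lem:scores}(iii), those in $\M_U$ contribute $O(\rho m\xi)$ for all $\tau$ at once.

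The range of $\tau$ has an $n^{-10d}$-net in the maximum norm of size $\exp(O(n\log n))$. For large $C$, a union bound covers this net and all $T,j$. Since $\|a_\alpha\|^2=N\leq M$, the left sides above are Lipschitz in $\tau$ with constant $O(M^4)$. The estimates therefore extend to all $\tau$.

\paragraph{Replacing $\lambda$ by $r$.} Write $\lambda(\tau)=r+\nu$, with $P\nu=\nu$. Its optimality condition $PB\lambda=0$ reads
$$
\bar D\nu=-P(B'+B'')(r+\nu).
$$
By \eqref{eq:u1}, this gives $\|\nu\|^2\lesssim\bar N/M$ and $\|\nu+\bar D^{-1}P(B'+B'')r\|\lesssim\bar N/M$. Using \eqref{eq:u1} and \eqref{eq:u2} once more,
\begin{align*}
|\lambda^TG_j\lambda-r^TG_jr|&\lesssim\frac{|r^TG_jP(B'+B'')r|+\Lambda\bar N}{M}\lesssim\frac{\Lambda^2}{M}+\Lambda\sqrt{\frac{n\log n}{M}}\\
&\lesssim\frac{\bar N^2}{M}+\frac{\bar N\sqrt{\log n}}{n}+\sqrt{\bar N\log n},
\end{align*}
where we used $M\asymp nm$ and $m\gtrsim n^2$. The first term is $O(N^2/M)+o(\Delta)$ because $sK=o(M)$. The other two are $o(\Delta)$ because $\bar N\lesssim s\Delta\sqrt{\log n}$, $\Delta\gtrsim n$ and $s\log^2n=o(n)$. So the total is $O(E)$, and in particular $\Lambda^2/M\lesssim E$. We also have $|X_j|(\|\lambda\|^2-1)\lesssim\Lambda\bar N/M\lesssim E$. Together with \eqref{eq:u3}, this gives
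\begin{equation}\label{eq:rand}
\lambda^TG_j\lambda/\|\lambda\|^2=X_j+O\big(\rho m(\eta+\xi)+E\big).
\end{equation}

\paragraph{The deterministic part.} For $\alpha\in I_j$, Taylor's formula gives
$$
p_{j\alpha}^2=\Big(\sum_{i\in V(\alpha)\setminus T}e^{\tau_j-\tau_i}\Big)^{-2}=k_\alpha^{-2}-2k_\alpha^{-3}\sum_{i\in V(\alpha)\setminus T}(\tau_j-\tau_i)+O(\rho^2).
$$
Sum over $\alpha\in I_j$ and use $\sum_{i\notin T}(\tau_j-\tau_i)=(n-|T|)\tau_j$. By the definition of $\chi$,
$$
\sum_{\alpha\in I_j}p_{j\alpha}^2=q\big(1-2\chi\tau_j+O(\rho^2)\big).
$$
Since $Q_j=\|\lambda\|^2\sum_{\alpha\in I_j}p_{j\alpha}^2+\lambda^TG_j\lambda$, the lemma follows from \eqref{eq:rand}. \qed

\section{Sign constraints in Theorem~\ref{thm:trap}}
\label{app:sign}

Let $\mathcal E$ be the set of monomials with only even exponents, so that $|\mathcal E|\lesssim n^{d/2}$ and $|\mathcal E\cap I_j|\lesssim n^{d/2-1}$. We show that Theorem~\ref{thm:trap} remains true when the constraints $u_\alpha\geq0$, $\alpha\in\mathcal E$, are added to \eqref{eq:P}.

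Here $T=\emptyset$. For $\alpha\in\mathcal E$, replace $\ip{a_\alpha}{\lambda}$ by its positive part in $\lambda^TB\lambda=\sum_\alpha D_\alpha\ip{a_\alpha}{\lambda}^2$ and in $Q_j$. The first function remains strictly convex. Let $\lambda^+(\tau)$ be its minimizer subject to $\ip{\lambda}{r}=1$, and let $Q_j^+(\tau)$ be the modified sum evaluated there. The optimality conditions undergo the same replacement, so Lemma~\ref{lem:kkt} holds with $Q_j^+$.

The vector $\lambda^+$ satisfies $P(B-B_-)\lambda^+=0$, where $B_-$ is a sum of terms $D_\alpha a_\alpha a_\alpha^T$ over a subset of $\mathcal E$. Applying \eqref{eq:cov} to the whole of $\mathcal E$ gives $\|B_-\|\lesssim n^{d/2}+\bar N\lesssim\sqrt{M\bar N}$. Hence $\|\lambda^+-r\|^2\lesssim\bar N/M$, as in Appendix~\ref{app:exp}. By \eqref{eq:bern} and Lemma~\ref{lem:scores}(iii), w.h.p.\ $\sum_{\alpha\in\mathcal E\cap I_j}\ip{a_\alpha}{r}^2\lesssim m\xi$ for all $j$. The triangle inequality and \eqref{eq:u1} now give
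$$
\Big|\sqrt{Q_j^+}-\sqrt{Q_j}\Big|\lesssim\sqrt{(m+\bar N)\bar N/M}+\sqrt{m\xi}\lesssim\sqrt{m\xi}.
$$
So Lemma~\ref{lem:exp} holds for $Q_j^+$ with an additional error $O(\sqrt\xi)$. The proof of Proposition~\ref{prop:resp} then yields \eqref{eq:osc} with $\sqrt\xi$ in place of $\xi$, provided that $h+\sqrt\xi$ is small. The proof of Theorem~\ref{thm:trap} applies with a smaller $c$. \qed

\end{document}
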